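# Private Sketches That Publish the Profile of Their Own Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The profile of a histogram on $d$ items records, for every $t$, how many items occur exactly $t$ times. For fixed $\varepsilon$, Wu and Pagh (ICML '24) reconstruct it from an updatable $\varepsilon$-differentially private sketch with unnormalized $\ell_2$ error $O(\sqrt d)$. We ask what is possible on each individual input.

We extend the discrete Laplace histogram by a privatized profile of its own noise. For fixed $\varepsilon\le1$, the expected $\ell_2$ error becomes $O(\sqrt{d_*+\log d})$, where $d_*$ is the number of items whose count differs from the most common count. Every updatable $\varepsilon$-private sketch has error $\Omega(\sqrt{d_*})$ somewhere in a small neighborhood of every profile.

Our main result is that this one sketch is approximately universal. Let $\varepsilon\le 1$ and $k\ge2$. Suppose that some $\varepsilon$-private sketch supporting arbitrary integer updates tells two profiles apart with error probability $\exp(-(k\varepsilon^{-1}\ln 2d)^C)$, where $C$ is an absolute constant. Then ours, with privacy parameter $16\varepsilon$, does so with error probability $e^{-k}$. Both bounds come from the effective resistance of an explicit network. For bounded counts, this yields a criterion in terms of residue classes.

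## 1 Introduction

The *profile* of a histogram $h$ on $d$ items is the vector $\varphi$ with $\varphi[t]=|\{i:h_i=t\}|$. It is what remains of the data when the item labels are removed, so it determines every symmetric statistic. We work with counts throughout. Dividing by $d$ gives the normalization of Wu and Pagh (2024).

We want to learn about $\varphi$ from a differentially private sketch that is *updatable*: anyone who holds the sketch can add data to it.

**Streaming and central algorithms.** Profiles were studied in data streams by Datar and Muthukrishnan (2002) and by Chen, Indyk and Woodruff (2024). Suresh (2019) and Manurangsi (2022) studied their private release by a trusted curator. Such a curator can release any one entry with error $O(1/\varepsilon)$, but that release cannot be updated.

**Updatable private algorithms.** Dwork et al. (2010) estimated profiles from noisy counters. Ghazi et al. (2022) debiased the discrete Laplace histogram. By first hashing into a table whose size depends on the total count, they also removed the dependence on the domain size. Wu and Pagh (2024) obtained $\ell_2$ error $O(\varepsilon^{-2}\sqrt d)$ in near-linear time for $\varepsilon\le1$. Hillebrand et al. (2026) gave the minimum-variance unbiased post-processing of the discrete Laplace mechanism.

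**Lower bounds and universality.** Mir et al. (2010) proved a $\sqrt d$ barrier for pan-private distinct counting, by feeding chosen updates to a copy of the state. Wu and Pagh proved one for profiles, under a sensitivity assumption, using the two-party bounds of McGregor et al. (2010) and Haitner et al. (2022). These are worst-case results. They do not say which profiles are hard, or whether different profiles call for different sketches. For a single count, one mechanism is optimal for all users (Ghosh et al., 2009). Exact universality of this kind fails for histograms (Brenner and Nissim, 2010).

### 1.1 Our contributions

Our sketch $\mathcal S_\lambda$ stores $h+Z$, where $Z$ is discrete Laplace noise, together with $O(1+\lambda^{-1}\log d)$ noisy counts describing the profile of $Z$. It is $2\lambda$-differentially private ($2\lambda$-DP). The extra counts do not depend on the data and never need updating.

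Let $s_*$ be a most common count of $h$, and define
$$d_*=d-\varphi[s_*],\qquad \rho_p(h)=\Big(\sum_{s\ne s_*}\varphi[s]^{p/2}\Big)^{1/p}.$$
In particular, $\rho_2(h)=\sqrt{d_*}$. We assume $d\ge2$ throughout.

**Theorem 1.1.** Let $\varepsilon\in(0,1]$ and $h\in[0..n]^d$. From the $\varepsilon$-DP sketch $\mathcal S_{\varepsilon/2}(h)$ one can compute, in $O(d+n\log n)$ arithmetic operations, a vector $r$ such that for all $p\in[1,2]$,
$$\mathbb E\|r-\varphi\|_p=O\big(\varepsilon^{-3/2-1/p}\rho_p(h)+\varepsilon^{-4}\ln^{1/p}(2d)\big).$$

For $p=2$, the leading term is the bound of Wu and Pagh with $d$ replaced by $d_*$. Neither $d_*$ nor $s_*$ has to be known.

To state a matching lower bound, let $\mathcal N(h)$ be the set of histograms obtained from $h$ in two steps. For each $s$, raise at most $\sqrt{\min(\varphi[s],d_*)}$ of the items with count $s$ by one. Then relabel the items.

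**Theorem 1.2.** Let $\varepsilon\le1$, $p\in[1,2]$ and $h\in[0..n-1]^d$. Every $\varepsilon$-DP updatable sketch on $[0..n]^d$, with any estimator, has expected $\ell_p$ error $\Omega(\rho_p(h))$ on some histogram in $\mathcal N(h)$. This holds even if the sketch supports only insertions.

No sensitivity assumption is needed. We also have $\rho_p=O(\rho_p(h))$ throughout $\mathcal N(h)$. So for fixed $\varepsilon$, Theorem 1.1 is instance optimal in the local minimax sense (cf. Asi and Duchi, 2020), up to its additive logarithmic term.

Norms do not capture every question about a profile. A sketch tailored to one question might use hashing, modular counters or correlated noise to answer it far more precisely. Our main result limits what such tailoring can gain. A sketch *separates* two profiles with error $\beta$ if some test, given the sketch of any histogram with either profile, names the right one with probability at least $1-\beta$.

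**Theorem 1.3.** There is an absolute constant $C$ such that the following holds for all $\varepsilon\in(0,1]$, all $k\ge2$, and all profiles $\varphi\ne\varphi'$ of histograms in $\mathbb Z^d$. Suppose that some $\varepsilon$-DP sketch supporting arbitrary integer updates separates $\varphi$ and $\varphi'$ with error
$$\exp\big(-(k\varepsilon^{-1}\ln 2d)^C\big).$$
Then the $16\varepsilon$-DP sketch $\mathcal S_{8\varepsilon}$ separates them with error $e^{-k}$.

The competing sketch may depend on the two profiles and use unlimited time and space. The counts may be arbitrarily large. For fixed $\varepsilon$, if any such sketch attains error $\exp(-d^{\Omega(1)})$, then so does ours.

For bounded counts there is a simple criterion. Let $h,h'\in[0..n]^d$ have profiles $\varphi,\varphi'$, and put
$$\delta(t)=|\{i:h'_i>t\}|-|\{i:h_i>t\}|.\tag{1}$$
Among the $2d$ counts of $h$ and $h'$, let $d_m$ be the number that lie outside the most popular residue class modulo $m$. Define
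$$\Delta_m=\sum_{b=0}^{m-1}\Big|\sum_{t\equiv b\ (\mathrm{mod}\ m)}\delta(t)\Big|,\qquad \Gamma=\max_{1\le m\le n+1}\frac{\Delta_m^2}{1+d_m}.$$

**Corollary 1.4.** Fix $n$ and $\varepsilon\in(0,1]$. There is $C=C(n,\varepsilon)$ such that:

- If $k\ge2$ and $\Gamma\ge Ck^4\ln^9(2d)$, then $\mathcal S_{8\varepsilon}$ separates $\varphi,\varphi'$ with error $e^{-k}$.
- Every $\varepsilon$-DP sketch supporting arbitrary integer updates has separation error at least $\exp(-((1+\Gamma)\ln 2d)^C)$.

For example, suppose that half of the counts are $0$ and half are $2$. Replacing $b$ zeros and $b$ twos by $2b$ ones gives $\Gamma=\Theta(b)$, so polylogarithmic $b$ is detectable. Now suppose that half are $0$ and half are $1$. The reverse replacement gives $\Gamma=\Theta(b^2/d)$. Both starting profiles have $d_*=d/2$, but only the second meets the $\sqrt d$ barrier for this question.

### 1.2 Technical overview

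If most items have count $s$, then the profile of $h+Z$ is mostly the profile of $Z$ shifted by $s$. Publishing the latter lets us subtract its fluctuations. This is the classical method of control variates, applied to the privacy noise.

The lower bounds rest on an *exchange lemma*. Suppose that we add a fixed amount to a random item. A private updatable sketch, averaged over relabelings, barely notices from which large set the item was drawn. The lemma is reminiscent of amplification by shuffling (Erlingsson et al., 2019). Here the randomness comes from the freedom to permute the data that is added later.

For Theorem 1.3, we assume that all control-variate tests fail and transform one profile into the other through exchanges. The obstacle is that a sketch can track some quantities, such as the total count, to constant precision. The transformation must keep all of these nearly fixed at all times. We therefore hold a small stock of pending shifts, called *tokens*. Failure of the tests gives a cut condition, and hence an integer flow that replenishes the stock as it is used.

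## 2 Problem Description

A randomized algorithm $\mathcal A$ is **$\varepsilon$-DP** (Dwork et al., 2006) if
$$\Pr[\mathcal A(h)\in E]\le e^\varepsilon\Pr[\mathcal A(h')\in E]$$
for every event $E$ and all histograms with $\|h-h'\|_1\le1$.

**Definition 2.1.** $\mathcal A$ is *updatable* if there is a randomized algorithm $\mathcal U$ such that $\mathcal U(\mathcal A(h),u)$ has the law of $\mathcal A(h+u)$. There are two versions.

- A *turnstile* sketch satisfies this for all $h,u\in\mathbb Z^d$.
- An *insertion-only* sketch satisfies it whenever $h,u,h+u\in[0..n]^d$.

The second version is the model of Wu and Pagh. "Supporting arbitrary integer updates" means the first. Randomness shared with $\mathcal U$ or with the estimator, such as a hash function, is part of the output.

## 3 Preliminaries

For $\lambda>0$, put
$$q=e^{-\lambda},\qquad \Lambda=\frac1{1-q},\qquad L=\Big\lceil\frac{\ln 2d}{\lambda}\Big\rceil+1 .$$
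Then $1/\lambda\le\Lambda\le1+1/\lambda\le2L$ and $2dq^L\le1$. The discrete Laplace law $\mathrm{DLap}(q)$ has mass $\frac{1-q}{1+q}q^{|a|}$ at $a\in\mathbb Z$, and variance $2q\Lambda^2$. For $w:\mathbb Z\to\mathbb R$, define
$$(\mathsf Dw)(t)=w(t)-q\Lambda^2\big(w(t+1)-2w(t)+w(t-1)\big).$$

**Fact 3.1** (Hillebrand et al., 2026, Theorem 1; Ghazi et al., 2022, for thresholds). If $w$ is bounded and $Z\sim\mathrm{DLap}(q)$, then $\mathbb E(\mathsf Dw)(s+Z)=w(s)$ for all $s\in\mathbb Z$.

**Fact 3.2** (Ledoux and Talagrand, 1991, Theorem 6.20). For independent centered random variables $X_i$ and $k\ge2$,
$$\Big\|\sum X_i\Big\|_{L^k}\le O(k)\Big(\Big\|\sum X_i\Big\|_{L^2}+\big\|\max_i|X_i|\big\|_{L^k}\Big).$$

**Fact 3.3** (Steinitz lemma; Grinberg and Sevastyanov, 1980). Vectors in $[-1,1]^N$ that sum to zero can be ordered so that all prefix sums lie in $[-N,N]^N$.

**Fact 3.4** (Gale, 1957, with flow integrality). Consider an undirected graph with integer capacities, and integer demands summing to zero. Suppose that the absolute demand of every vertex set is at most the capacity of its cut. Then an integer flow meets the demands.

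## 4 Near-linear Time Algorithm

Section 4.1 defines the sketch and Section 4.2 its estimators. Section 4.3 proves Theorem 1.1, and Section 4.4 gives the tests used in Theorem 1.3.

### 4.1 Publishing the Noise Profile

> **Algorithm 1: the sketch $\mathcal S_\lambda(h)$**
> 1. Draw $Z_1,\dots,Z_d$ and $\xi_{-L-1},\dots,\xi_{L+1}$ independently from $\mathrm{DLap}(q)$.
> 2. Set $\nu[a]=|\{i:Z_i>a\}|+\xi_a$ for $|a|\le L+1$.
> 3. Output $\tilde h=h+Z$ and $\nu$.

**Lemma 4.1.** $\mathcal S_\lambda$ is a $2\lambda$-DP turnstile sketch.

*Proof.* To update, add $u$ to $\tilde h$. For neighboring inputs, the probability of any value of $\tilde h$ changes by a factor of at most $e^\lambda$. Given $\tilde h$, the two noise vectors differ by one in one coordinate. This changes at most one of the counts $|\{i:Z_i>a\}|$, by one. So the conditional probability of $\nu$ also changes by a factor of at most $e^\lambda$. ∎

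### 4.2 Estimators

Call $(\psi,c)$ a *test pair* if $\psi:\mathbb Z\to\mathbb R$ has finite support and $c:\mathbb Z\to\mathbb R$ vanishes outside $[-L..L]$. Put $w(s)=\sum_{t<s}\psi(t)$ and
$$T_{\psi,c}=\sum_i(\mathsf Dw)(\tilde h_i)-\sum_{|a|\le L+1}(\mathsf Dc)(a)\,\big(\nu[a]-\mathbb E\nu[a]\big).\tag{2}$$
By Fact 3.1, $\mathbb ET_{\psi,c}=\sum_iw(h_i)$ for every choice of $c$.

**Lemma 4.2.** If $h$ has profile $\varphi$, then
$$\operatorname{Var}T_{\psi,c}\le50\Lambda^6\Big(\sum_{s,a\in\mathbb Z}\varphi[s]\,q^{|a|}\big(\psi(s+a)-c(a)\big)^2+\|c\|_2^2\Big).$$

The proof is in Appendix A. Items with count $s$ contribute little variance when $c$ imitates $\psi(s+\cdot)$.

### 4.3 Reconstruction and Error Analysis

For $t\in[0..n]$, take $\psi=\mathbf 1_{t-1}-\mathbf 1_t$, so that $w=\mathbf 1_t$. Let $T^\perp[t]=T_{\psi,0}$. For a count $s$, let $T^s[t]=T_{\psi,\psi(s+\cdot)}$ if $|t-s|<L$, and let $T^s[t]=T^\perp[t]$ otherwise.

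> **Algorithm 2: reconstruction**
> 1. Compute $T^\perp$.
> 2. If $T^\perp[s]\ge d/2$ for some $s$, set $T=T^s$ for the smallest such $s$. Otherwise set $T=T^\perp$.
> 3. Output $r[t]=\max(T[t]-\tau,0)$, with $\tau\in\mathbb R$ chosen so that $\sum_tr[t]=d$.

*Proof of Theorem 1.1.* After one pass over $\tilde h$, each entry of $T^\perp$ or $T^s$ takes constant time. Step 3 is done by sorting. By the Karush–Kuhn–Tucker conditions, it returns an $\ell_p$-nearest point of $\{r\ge0:\sum r[t]=d\}$ for every $p\ge1$. It therefore at most doubles the error, and the final error never exceeds $2d$.

Let $g_t=\mathsf D\mathbf 1_t$. Its nonzero values are $1+2q\Lambda^2$ at $t$ and $-q\Lambda^2$ at $t\pm1$. Hence $\mathbb Eg_t(s+Z_i)^2\le11\Lambda^3q^{|t-s|}$, and
$$\operatorname{Var}T^\perp[t]\le11\Lambda^3\sum_u\varphi[u]q^{|t-u|}.\tag{3}$$
For $|t-s|<L$, item $i$ contributes $g_t(h_i+Z_i)-g_t(s+Z_i)$ to $T^s[t]$, up to a constant. This vanishes when $h_i=s$. Including the variables $\xi_a$, we get
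$$\operatorname{Var}T^s[t]\le22\Lambda^3\sum_{u\ne s}\varphi[u]\big(q^{|t-u|}+q^{|t-s|}\big)+100\Lambda^6.$$
For $|t-s|\ge L$, use (3), where the term $u=s$ is at most $11\Lambda^3q^{|t-s|-L}$.

A centered random vector $X$ satisfies $\mathbb E\|X\|_p\le(\sum_t(\operatorname{Var}X[t])^{p/2})^{1/p}$ for $p\le2$. The map $x\mapsto x^{p/2}$ is subadditive, and $\sum_tq^{|t|p/2}\le4\Lambda$. Therefore
$$\mathbb E\|T^s-\varphi\|_p=O\Big(\Lambda^{3/2+1/p}\Big(\sum_{u\ne s}\varphi[u]^{p/2}\Big)^{1/p}+\Lambda^3L^{1/p}\Big).\tag{4}$$
The same bound holds for $T^\perp$, with the sum taken over all $u$.

By (3) and Markov's inequality, the event $\|T^\perp-\varphi\|_\infty<d/4$ fails with probability $O(\Lambda^4/d)$. Failure adds $O(\Lambda^4)$ to the expected error. On the event there are two cases.

- If $\varphi[s_*]\ge3d/4$, then $T=T^{s_*}$, and (4) applies.
- Otherwise $\varphi[s_*]^{p/2}\le(3d_*)^{p/2}\le3\rho_p(h)^p$. The vector $T$ is either $T^\perp$ or one of at most three vectors $T^s$ with $\varphi[s]>d/4$. We sum (4) over these candidates.

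Finally, $\lambda=\varepsilon/2$ gives $\Lambda=O(1/\varepsilon)$ and $L=O(\varepsilon^{-1}\ln2d)$. ∎

### 4.4 Separating Two Profiles

**Definition 4.3.** For profiles $\varphi,\varphi'$, put $\omega_s=\varphi[s]+\varphi'[s]$ and define $\delta$ by (1). Let
$$\mathcal E(\psi,c)=\sum_{s,a\in\mathbb Z}\omega_sq^{|a|}\big(\psi(s+a)-c(a)\big)^2+\|c\|_2^2 .$$
The *resistance* between the profiles is the following supremum over nonzero test pairs:
$$\mathcal R_\lambda=\sup\frac{\langle\delta,\psi\rangle^2}{\mathcal E(\psi,c)+\|\psi\|_\infty^2}.$$

To see the network, join each position $t$ to each offset $a$ with conductance $\omega_{t-a}q^{|a|}$. Offsets in $[-L..L]$ have unit conductance to ground, and the others are grounded. Apart from the term $\|\psi\|_\infty^2$, the resistance is the energy of the electrical flow with demands $\delta$.

**Theorem 4.4.** There is an absolute constant $C_1$ such that, for $k\ge2$, the sketch $\mathcal S_\lambda$ separates $\varphi,\varphi'$ with error $e^{-k}$ whenever $\mathcal R_\lambda\ge C_1k^4L^8$.

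The test thresholds the statistic (2). The proof is in Appendix A.

### 4.5 Comparison with Previous Approaches

No post-processing of the plain Laplace histogram achieves Theorem 1.1 or Theorem 1.3. Let its privacy parameter be $\varepsilon'$, and compare $h=0$ with the indicator of a random set of $b$ items. If $S,S'$ are independent copies of that set, the $\chi^2$-divergence between the outputs is at most
$$\mathbb Ee^{\varepsilon'|S\cap S'|}-1\le\exp(e^{\varepsilon'}b^2/d)-1.$$
For fixed $\varepsilon'$, every estimator thus has error $\Omega(\sqrt d)$ on some input with $d_*\le\sqrt d$. On such inputs, Theorem 1.1 gives $\ell_2$ error $O(d^{1/4})$.

For $b=d^{1/4}$, a noisy total count separates the two profiles with error $\exp(-\Omega(\varepsilon b))$. The plain histogram needs $\varepsilon'=\Omega(\log d)$ even for constant error.

The hashing method of Ghazi et al. (2022) also avoids the $\sqrt d$ term on sparse data, and it uses less space there. Its guarantee depends on the total count, which can be much larger than $d_*$.

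## 5 Lower Bound

Fix an $\varepsilon$-DP updatable sketch and a test. Compose the sketch with a uniformly random relabeling of the items, and include the relabeling in the output. This preserves privacy and updatability. The acceptance probability $F(g)$ on a histogram $g$ now depends only on its profile.

By privacy, $F$ is positive everywhere unless it is identically zero, a case we exclude. For a random histogram $G$, define
$$\theta(G)=\sqrt{\ln\big(1/\mathbb EF(G)\big)}.$$

**Lemma 5.1 (Exchange).** Consider a turnstile sketch. Fix $g\in\mathbb Z^d$, $I\subseteq[d]$ and $a\in\mathbb Z$. Let $(y,i,i')$ be jointly distributed, where $y\in\mathbb Z^d$ vanishes on $I$ and $\|y\|_1\le r$. Let $i,i'\in I$ have marginal laws $p,p'$. If
$$e^{2\varepsilon(|a|+r)}\max(\|p\|_2,\|p'\|_2)\le\gamma,$$
then
$$|\theta(g+y+ae_i)-\theta(g+y+ae_{i'})|\le3\gamma .$$
The conclusion also holds if the hypotheses hold conditionally on an auxiliary random variable, always with the same $\gamma$. For insertion-only sketches it holds when $y=0$, $a=1$, $g\in[0..n]^d$, and $g_j<n$ for all $j\in I$.

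The proof combines the permutation martingale of Maurey (1979) with a moment argument familiar from concentrated privacy (Bun and Steinke, 2016).

*Proof.* Let $i_0$ be uniform in $I$ and independent of $y$. We show that replacing $i$ by $i_0$ changes $\theta$ by at most $\sqrt2\gamma$. The same applies to $i'$.

Split $g=g_I+g_{\rm out}$ into its parts on and off $I$. Draw a uniform permutation $\pi$ of $I$, and then
$$Y\sim\mathcal A(g_{\rm out}+y+ae_{\pi(i)}).$$
Update $Y$ by $\pi g_I$ and run the test. It accepts with probability $\mathbb EF(g+y+ae_i)$, and it is a post-processing of $(\pi,Y)$. Let $P$ be the law of $(\pi,Y)$, and let $P_0$ be its law when $i_0$ replaces $i$. Under $P_0$, the output $Y$ is independent of $\pi$.

The density $f=dP/dP_0$ has the form
$$f(\pi,Y)=\sum_{j\in I}p_j\,\ell_{j,\pi(j)}(Y).$$
Here $\ell_{j,j'}$ is the density of $\mathcal A(g_{\rm out}+y+ae_{j'})$, with $y$ drawn conditionally on $i=j$, relative to the law of $Y$ under $P_0$. All these inputs are within $\ell_1$ distance $2(|a|+r)$ of one another. So for almost every $Y$, all the $\ell_{j,j'}(Y)$ are within a factor $\kappa=e^{2\varepsilon(|a|+r)}$ of one another, and $\mathbb E_\pi f=1$.

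Fix such a $Y$. Swapping $\pi(j)$ and $\pi(j')$ changes $\ln f$ by at most $\kappa(p_j+p_{j'})$. Reveal the values $\pi(j)$ in order of decreasing $p_j$. The Doob martingale of $\ln f$ then has its $j$th increment in an interval of length $2\kappa p_j$. Writing $m=\mathbb E_\pi\ln f$, Hoeffding's lemma gives
$$\mathbb E_\pi f^\zeta\le\exp(\zeta m+\zeta^2\gamma^2/2)\qquad(\zeta\in\mathbb R).$$
Jensen's inequality gives $m\le0$, and the case $\zeta=1$ gives $m\ge-\gamma^2/2$. Hence, for $\zeta>1$, both $\mathbb E_{P_0}f^\zeta$ and $\mathbb E_{P_0}f^{1-\zeta}$ are at most $e^{\zeta^2\gamma^2/2}$. These bounds are preserved by averaging over an auxiliary variable.

Let $\theta_1,\theta_2$ be the two values of $\theta$, in either order. Hölder's inequality yields
$$\theta_1^2\ge(1-1/\zeta)\theta_2^2-\zeta\gamma^2/2.$$
If $\theta_2>\sqrt2\gamma$, take $\zeta=\sqrt2\theta_2/\gamma$ to get $\theta_1\ge\theta_2-\sqrt2\gamma$. Otherwise this inequality is trivial. In the insertion-only case, all the histograms and updates used above are admissible. ∎

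**Example 5.2.** Let $\varepsilon\le1$, and let half of the counts be $0$ and half be $1$. Lower one of the ones to zero. Raising a random zero now restores the profile, whereas raising a random one creates a two. By Lemma 5.1, creating $b\le d/8$ twos in this way changes $\theta$ by $O(b/\sqrt d)$. So distinguishing $\varphi[2]=0$ from $\varphi[2]=b$ with error $1/3$ requires $b=\Omega(\sqrt d)$, even for insertion-only sketches. Allowing multiplicative error therefore does not remove the barrier.

*Proof of Theorem 1.2.* List the counts of $h$ as $s_1,s_2,\dots$ in order of decreasing multiplicity. For each complete pair $(s_{2j-1},s_{2j})$, put $m_j=\lfloor\sqrt{\varphi[s_{2j}]}\rfloor$. Toss a fair coin to choose one count of the pair, and raise $m_j$ of the items that had this count in $h$. Finally, relabel at random. The result lies in $\mathcal N(h)$.

Fix all coins but the $j$th. We pass between its two outcomes in $m_j$ exchanges, each moving one increment from one count of the pair to the other. At each exchange, both counts have at least $\varphi[s_{2j}]-m_j+1\ge\frac34\varphi[s_{2j}]$ unraised items. Draw $i$ and $i'$ uniformly from these two sets. By Lemma 5.1, for any test, the values of $\theta$ at the two outcomes differ by at most $4e^2$.

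Let $t_j=\min(s_{2j-1},s_{2j})$. The profiles of the two outcomes differ by $m_j$ at $t_j$. Consider the test that accepts when the estimate at $t_j$ is at least as close to the first value as to the second. If it accepts with probability at least $1/2$ on the first outcome, it accepts with probability $\Omega(1)$ on the second. In either case, the expected absolute error at $t_j$ is $\Omega(m_j)$.

The positions $t_j$ are distinct. By convexity, the expected $\ell_p$ error is $\Omega((\sum_jm_j^p)^{1/p})$. Finally, $\sum_jm_j^p\ge2^{-p-1}\rho_p(h)^p$. ∎

For $g\in\mathcal N(h)$, subadditivity gives $\rho_p(g)^p\le2\rho_p(h)^p+d_*^{p/4}\le3\rho_p(h)^p$. This is the stability claimed after Theorem 1.2.

The converse to Theorem 4.4 is proved in Appendix B.

**Theorem 5.3.** There is an absolute constant $C_2$ such that the following holds for $\varepsilon\in(0,1]$ and $\lambda=8\varepsilon$. If an $\varepsilon$-DP turnstile sketch separates $\varphi,\varphi'$ with error $\beta$, then
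$$\ln(1/\beta)\le\big(L(1+\mathcal R_\lambda)\big)^{C_2}.$$

*Proof of Theorem 1.3.* We have $L=O(\varepsilon^{-1}\ln2d)$. For large enough $C$, the hypothesis and Theorem 5.3 give $\mathcal R_{8\varepsilon}\ge C_1k^4L^8$. Apply Theorem 4.4. ∎

We do not know whether Theorem 1.3 extends to insertion-only competitors, since its proof may pass through negative counts. We also leave open whether the polynomial relation between the error exponents can be made nearly linear.

## Impact Statement

This work is theoretical. As with the ordinary noisy histogram, the privacy guarantee covers one disclosure of the sketch. Disclosing it both before and after an update reveals that update.

## A Proofs for Section 4

*Proof of Lemma 4.2.* Let $g$ be bounded, with increments $\nabla g(a)=g(a+1)-g(a)$. Write $g(z)-g(0)$ as a sum of increments and apply Young's convolution inequality on each half-line. This gives
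$$\sum_zq^{|z|}(g(z)-g(0))^2\le(1-\sqrt q)^{-2}\sum_aq^{|a|}\nabla g(a)^2 .$$
Hence $\operatorname{Var}g(Z_i)\le2\Lambda\sum_aq^{|a|}\nabla g(a)^2$.

Up to a constant, the statistic (2) equals
$$\sum_ig_i(Z_i)-\sum_a(\mathsf Dc)(a)\xi_a,\qquad\text{where }\nabla g_i=\mathsf D\big(\psi(h_i+\cdot)-c\big).\tag{5}$$
A unit shift has norm at most $q^{-1/2}$ on $\ell_2$ with weights $q^{|a|}$. So $\mathsf D$ has norm at most $5\Lambda^2$ on this space. The same bound holds on unweighted $\ell_2$ and on $\ell_\infty$. Summing the variances of the independent terms in (5) proves the lemma. ∎

*Proof of Theorem 4.4.* Choose a test pair with $\mathcal E(\psi,c)+\|\psi\|_\infty^2=1$ and $\langle\delta,\psi\rangle^2\ge\mathcal R_\lambda/2$. The means of $T=T_{\psi,c}$ under the two profiles differ by $\langle\delta,\psi\rangle$. Under either profile, $\operatorname{Var}T\le50\Lambda^6$.

In (5), every $g_i$ is $10\Lambda^2$-Lipschitz, and $|(\mathsf Dc)(a)|\le5\Lambda^2$. The largest absolute value among the $d+2L+3$ Laplace variables has $L^k$ norm $O(kL^2)$. Fact 3.2 therefore gives $\|T-\mathbb ET\|_{L^k}=O(k^2L^4)$.

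Threshold $T$ halfway between its two means. By Markov's inequality, the error is at most $(O(k^2L^4)/\sqrt{\mathcal R_\lambda})^k$. This is at most $e^{-k}$ for large enough $C_1$. ∎

## B Proof of Theorem 5.3

Put $R=\max(1,\mathcal R_\lambda)$. We write $\mathrm{poly}$ for any quantity bounded by $(LR)^{O(1)}$, with an absolute exponent. Since $L\ge2$ and $\lambda\le8$, this includes constants, $1/q$, $\Lambda$ and $\log d$. Every test pair satisfies
$$\langle\delta,\psi\rangle^2\le R\big(\mathcal E(\psi,c)+\|\psi\|_\infty^2\big).\tag{6}$$

Let $h,h'$ be the nondecreasing histograms with profiles $\varphi,\varphi'$. We may assume $\beta\le1/2$, $F(h)\ge1/2$ and $F(h')\le\beta$. It suffices to prove $|\theta(h)-\theta(h')|\le\mathrm{poly}$.

Call the change in $\theta$ caused by a modification its *cost*. By group privacy, a modification of $\ell_1$ size at most $r$ costs at most $\sqrt{\varepsilon r}$.

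### B.1 Anchors

Item $j$ is *stationary* if $h_j=h'_j$. Otherwise it *moves*, along the path
$$P_j=\{t:\min(h_j,h'_j)\le t<\max(h_j,h'_j)\}.$$
Since both histograms are sorted, exactly $|\delta(t)|$ paths contain $t$. The corresponding items all move in the direction given by the sign of $\delta(t)$.

Let $\mu(t)=\max_s\omega_sq^{|t-s|}$. The smallest maximizer $\sigma(t)$ is the *anchor* of $t$, and $\alpha(t)=t-\sigma(t)$ is its *offset*. By the triangle inequality, every anchor $s$ satisfies $\mu(s)=\omega_s$ and $\mu(s-1)\le\omega_s/q$.

Put $K=80RL/q$. A position $t$ is *heavy* if $\mu(t)\ge K$, and *light* otherwise. Heavy positions have $|\alpha(t)|\le L$. An anchor $s$ is *stable* if at least $\omega_s/4$ stationary items have count $s$.

**Lemma B.1.**

(a) $\|\delta\|_1\le\sqrt{5R\Lambda d}$, and $\sum_{t:\mu(t)\le K'}|\delta(t)|\le5RLK'$ for every $K'\ge1$.

(b) $\sum_{t\text{ heavy}}\delta(t)^2/\mu(t)\le5RL$.

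(c) Every anchor with $\omega_s\ge K$ is stable. There are at most $\mathrm{poly}$ unstable anchors.

*Proof.* We have $\mathcal E(\psi,0)=\sum_tW_t\psi(t)^2$, where
$$W_t=\sum_s\omega_sq^{|t-s|}\le(2L+1)\mu(t)+1,\qquad\sum_tW_t\le4\Lambda d.$$

(a) Taking $\psi=\operatorname{sign}\delta$ and $c=0$ in (6) gives the first bound. Let $X$ be the second sum. It has at most $X$ nonzero terms. Restricting $\psi$ to them gives $X^2\le5RLK'X$.

(b) Taking $\psi=\mathbf 1_t$ gives
$$\delta(t)^2\le5RL\max(1,\mu(t)).\tag{7}$$
So the function $\psi$ that equals $\delta/\mu$ on heavy positions and zero elsewhere has $\|\psi\|_\infty\le1$. By (6), the sum $Y$ in (b) satisfies $Y^2\le R(1+4LY)$. Hence $Y\le5RL$.

(c) Every moving item that starts or ends at $s$ has $s$ or $s-1$ on its path. For an anchor with $\omega_s\ge K$, inequality (7) gives
$$|\delta(s)|+|\delta(s-1)|\le2\sqrt{5RL\omega_s/q}\le\omega_s/2.$$
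Stationary items are counted twice in $\omega_s$, so $s$ is stable.

An unstable anchor $s$ therefore has $\omega_s<K$. It also has $\delta(t)\ne0$ for some $t\in\{s-1,s\}$, and there $\mu(t)\le K/q$. Part (a) bounds the number of such positions. ∎

If $d\le\mathrm{poly}$, part (a) and group privacy finish the proof. We may thus assume that $d$ exceeds any fixed power of $LR$ needed below. In particular, at least $d/2$ items are stationary.

By sortedness, the count of a stationary item never lies strictly between $h_j$ and $h'_j$. The same is therefore true of the anchor of a heavy position. So each path contains at most $2L+1$ heavy positions.

Call a moving item *exceptional* if its path contains a light position, and *regular* otherwise. By (a), the exceptional paths have total length $\mathrm{poly}$.

Along a regular path, each anchor lies at or beyond one of the two endpoints. The best candidate on either side does not depend on $t$. As $t$ grows, the weight of the left candidate decreases and that of the right candidate increases. The path therefore splits at some count $w$ into at most two *legs*:

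- a first leg from $h_j$ to $w$, with constant anchor $s$;
- a possibly empty second leg from $w$ to $h'_j$, with constant anchor $s'$.

The *type* of the item is $(h_j-s,\,w-s,\,w-s',\,h'_j-s')$, with the last two entries omitted if the second leg is empty. All entries lie in $[-L..L+1]$, so there are $O(L^4)$ types.

Fix a type and one of its legs. Let $r$ be the larger absolute value of the two entries for that leg. Let $m_s$ be the number of items of this type whose anchor on that leg is $s$. Then
$$\sum_s\frac{m_s^2}{\omega_sq^r}\le\mathrm{poly}.\tag{8}$$
Indeed, the leg contains the position $t=s+a$ for a fixed offset $a$ with $|a|\ge r-1$. If $m_s>0$, this position is heavy, $|\delta(t)|\ge m_s$, and $\mu(t)\le\omega_sq^{r-1}$. Now apply (b).

### B.2 Links and a Cut Inequality

Let $H=[-L..L]$. For a regular item $j$ and $a\in H$, define
$$x_j(a)=\operatorname{sign}(h'_j-h_j)\cdot|\{t\in P_j:\alpha(t)=a\}|.$$
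This vector depends only on the type of $j$, and its entries have absolute value at most $2$. Put $x=\sum_jx_j$, and write $x(S)=\sum_{a\in S}x(a)$.

A *link* $e$ consists of distinct offsets $a_e,a'_e\in H$ and a *side*, which is either $h$ or $h'$. There are $O(L^2)$ links. A link *crosses* $S\subseteq H$ if exactly one of its offsets is in $S$.

Consider a non-exceptional item whose count on the side of $e$ is $s$. It is a *carrier* of $e$ if $\alpha(s+a_e)=a'_e$ and the anchor $s'=s+a_e-a'_e$ is stable. By the definition of anchors,
$$\omega_{s'}q^{|a'_e|}\ge\omega_sq^{|a_e|}.\tag{9}$$
Let $J_e$ be the set of carriers of $e$.

**Lemma B.2.** For every $S\subseteq H$,
$$|x(S)|\le\mathrm{poly}\cdot\Big(1+\sum_{e\text{ crosses }S}\sqrt{q^{|a_e|}|J_e|}\Big).\tag{10}$$

*Proof.* Take $c=\mathbf 1_S$ and $\psi(t)=c(\alpha(t))$. This is a test pair with $\|\psi\|_\infty\le1$. Only exceptional items contribute to $\langle\delta,\psi\rangle-x(S)$, so this difference has absolute value at most $\mathrm{poly}$.

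The energy $\mathcal E(\psi,c)$ equals $|S|$ plus the sum of $\omega_sq^{|a|}$ over all $(s,a)$ for which exactly one of $a$ and $\alpha(s+a)$ lies in $S$. Write $t=s+a$. Each of the following groups of terms has total at most $\mathrm{poly}$.

1. Terms with $|a|>L$. The sum of $\omega_sq^{|a|}$ over all such pairs is at most $2\Lambda$.
2. Terms with $|a|\le L<|\alpha(t)|$. There are at most $2L+1$ for each $t$. Each is at most $\mu(t)$, which is a summand of the full sum in group 1.
3. Terms with $a,\alpha(t)\in H$ and $\sigma(t)$ unstable. By Lemma B.1(c), there are at most $\mathrm{poly}$ of these, each at most $K$.
4. The contributions of exceptional items to the weights $\omega_s$.

What remains is at most $\sum_{e\text{ crosses }S}q^{|a_e|}|J_e|$. Apply (6). ∎

We now prune the carrier sets twice. Each set keeps at least a quarter of its members, so (10) remains valid.

First, for each link $e$, color a count $s$ by the parity of $\lfloor s/|a_e-a'_e|\rfloor$. Keep the carriers of the more frequent color. The corresponding anchors $s'$ all have the other color.

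Second, deal the stationary items in sorted order, cyclically, into $B$ groups, where $B$ is four times the number of links. If at least two stationary items share a count, each group receives at most half of them. A group *spoils* a carrier if it contains the carrier, or if it contains all stationary items at the carrier's anchor $s'$.

Each carrier is spoiled by at most two groups. So for each link, at most three groups spoil more than half of its carriers. Choose a group that does this for no link, and call it the *pool*. Discard the carriers it spoils.

The pool has at least $d/\mathrm{poly}$ items. Call the stationary items with count $s$ outside the pool the *partners* at $s$. Every anchor $s$ of a leg or of a remaining carrier has at least $\omega_s/8$ partners. By the coloring, the carriers of a link are disjoint from the partners that the link uses.

### B.3 Blocks and Integer Flows

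Let $m$ be the number of regular items. If $m=0$, group privacy finishes the proof, so assume $m\ge1$.

Give each regular item a vector recording its membership in each type and in each set $J_e$. Apply Fact 3.3 to these vectors after subtracting their mean. We obtain an order in which every prefix contains its proportional share of the regular items of each type and of each $J_e$, up to an additive $\mathrm{poly}$.

Cut this order into $O(\log d)$ *blocks*, using lengths $1,2,4,\dots$ from each end and truncating at the middle. A block of length $b$ has at least $b-1$ items before it and at least $b-1$ after it. We will move the blocks in order.

Fix a block, and put $\tau=(b-1)/m$. A carrier is *available* if it is stationary, if its side is $h$ and it comes after the block, or if its side is $h'$ and it comes before the block. While this block is moved, every available carrier has the count specified by its side.

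Let $N_e$ be the number of available carriers of $e$, and let $x^{\rm blk}$ be the sum of the vectors $x_j$ over the block. The choice of order gives
$$N_e\ge\tau|J_e|-\mathrm{poly},\qquad\|x^{\rm blk}-\tau x\|_\infty\le\mathrm{poly}.$$
Put $\kappa_e=q^{|a_e|}N_e$. By (10) and $\tau\le\sqrt\tau$, there is an integer $P\le\mathrm{poly}$ such that
$$|x^{\rm blk}(S)|\le P\Big(1+\sum_{e\text{ crosses }S}\sqrt{\kappa_e}\Big)\qquad\text{for all }S\subseteq H.$$

Give each link $e$ capacity $\lfloor P\sqrt{\kappa_e}\rfloor$. Join every offset to a ground vertex, with capacity $P$ plus the number of links. Give the offsets the demands $x^{\rm blk}$, and let the ground vertex balance them. Fact 3.4 now gives an integer flow with two properties:

- At most $P\sqrt{\kappa_e}$ units pass through link $e$.
- The net inflow through links at each $a\in H$ is $x^{\rm blk}(a)$, up to an additive $\mathrm{poly}$.

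### B.4 The Hybrid Argument

A *token* of value $a\in[-L..L+1]$ adds $a$ to the item on which it is placed. A *parked* token is placed on an independent, uniformly random item of the pool. Several tokens may share an item.

Begin with $h$, and park $Q$ tokens of each value, where $Q\le\mathrm{poly}$ is chosen below. This costs $\mathrm{poly}$. Within each block, the items of each type will be moved in an independent, uniformly random order.

Every probability vector on $[d]$ has $\ell_2$ norm at least $d^{-1/2}$. The uniform law on the pool has norm at most $\mathrm{poly}\cdot d^{-1/2}$. So Lemma 5.1 lets us move a token of value $a$ between the pool and a location with law $p$, at cost
$$\mathrm{poly}\cdot e^{2\varepsilon(|a|+r)}\|p\|_2.\tag{11}$$
Here $r$ bounds the size of a correlated shift $y$, which must vanish on the pool and on the support of $p$. We condition on the locations of all other parked tokens, and use a bound on $\|p\|_2$ that is uniform over the conditioning.

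**Moving an item.** Condition on which items have already moved. Suppose that $\ell$ items of the given type remain in the block, so that the next item $j$ is uniform among them. Its first leg goes from $s+a$ to $s+a'$, where $a,a'$ are fixed by the type and the anchor $s$ depends on $j$.

Let $i$ be a uniform partner at $s$. Perform three steps.

1. Add $y=-ae_j$, and place a new token of value $a$ on $i$. This swaps the counts of $i$ and $j$, so it costs nothing.
2. Park the new token.
3. Move a parked token of value $a'$ to $i$.

After swapping the labels $i$ and $j$, item $j$ has count $s+a'$ and the partner again has count $s$.

Let $r=\max(|a|,|a'|)$. In steps 2 and 3, the exponential factor in (11) is at most $e^{4\varepsilon r}=q^{-r/2}$. The law $p$ of $i$ satisfies
$$\|p\|_2^2\le\frac8{\ell^2}\sum_s\frac{m_s^2}{\omega_s}.$$
By (8), the first leg costs at most $\mathrm{poly}/\ell$.

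For the second leg, condition instead on the set of moved items *including* $j$. If it contains $\ell'$ items of this type from the block, then $j$ is uniform among them. Apply the same argument backwards, from $h'_j$ to the splitting count. The cost is at most $\mathrm{poly}/\ell'$.

Summing these harmonic series over all types and blocks, the moves cost $\mathrm{poly}$ in total.

Let $X(a)$ be the number of parked tokens of value greater than $a$. Each leg consumes the token for its final offset and produces the token for its initial offset. Moving item $j$ therefore changes $X$ by exactly $-x_j$.

**Using a link.** Write $a=a_e$ and $a'=a'_e$, and condition on which items have moved. Choose a uniform available carrier $j$, with count $s$, and a uniform partner $i$ at $s'=s+a-a'$.

Place tokens of values $a+1$ and $a'$ on $j$ and $i$, respectively. Their counts become $s+a+1$ and $s+a$. Up to swapping labels, this is also the result of placing tokens of values $a$ and $a'+1$ on them. Regard the tokens as having these new values, and park them. This moves one unit of $X$ from $a$ to $a'$. The reverse operation moves one unit back.

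To park either pair of tokens, first move the token of larger absolute value, treating the other as $y$. This is permitted because the carriers and partners of $e$ are disjoint. Then move the second token, with $y=0$. Placing a pair is the reverse process.

For a token of value $v$, the exponential factor in (11) is thus at most $q^{-|v|/2}$. The law of $j$ has squared norm $1/N_e$. Let $N_{e,s}\le\omega_s$ be the number of available carriers with count $s$. By (9), the law $p$ of $i$ satisfies
$$q^{-|a'|}\|p\|_2^2\le\sum_s\frac{8N_{e,s}^2}{N_e^2\,\omega_{s'}q^{|a'|}}\le\frac{8}{q^{|a|}N_e}=\frac8{\kappa_e}.$$
One use of $e$ therefore costs at most $\mathrm{poly}/\sqrt{\kappa_e}$. We use the links as prescribed by the flows of Section B.3. Link $e$ is used at most $P\sqrt{\kappa_e}$ times in a block, so the total cost is $\mathrm{poly}$.

**The tokens suffice.** Every operation preserves the total number of tokens. Over one block, the moves and the flow together change each $X(a)$ by at most $\mathrm{poly}$. The same then holds for the number of tokens of each value.

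Group the operations of a block into classes, one for each type and one for each link. Operations in the same class have the same effect on the token counts, and each changes any count by at most $2$. If a class has $b$ operations, perform its $i$th operation at time $i/b$, breaking ties arbitrarily.

At every moment, each class is within one operation of its proportional share. There are $\mathrm{poly}$ classes and $O(\log d)$ blocks. Hence every token count stays within $\mathrm{poly}$ of $Q$. This bound does not depend on $Q$, so some $Q\le\mathrm{poly}$ ensures that the required tokens are always present.

Finally, remove all tokens and move the exceptional items. By group privacy, this costs $\mathrm{poly}$. We have reached $h'$, and so $|\theta(h)-\theta(h')|\le\mathrm{poly}$. ∎

## C Proof of Corollary 1.4

Let $\lambda=8\varepsilon$. Constants in this section may depend on $n$ and $\varepsilon$. By Theorems 4.4 and 5.3, it suffices to prove
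$$\Omega(\Gamma/L)\le\mathcal R_\lambda\le O(\Gamma).$$

**Lower bound.** Fix $m$, and choose $s_0\in[0..n]$ in the most popular residue class. For $t\in[-L..n+L]$, let $\psi(t)$ be the sign of the sum of $\delta$ over the residue class of $t$. Put $\psi=0$ elsewhere, and $c(a)=\psi(s_0+a)$ for $|a|\le L$.

Then $\langle\delta,\psi\rangle=\Delta_m$. Counts congruent to $s_0$ contribute to the energy only through offsets with $|a|>L$. Hence $\mathcal E(\psi,c)=O(d_m+L)$, which proves the bound.

**Upper bound.** Normalize a test pair so that $\mathcal E(\psi,c)+\|\psi\|_\infty^2=1$. List the counts with $\omega_s>0$ as $s_1,\dots,s_\ell$, in order of decreasing $\omega_s$. Put $m_1=n+1$, and $m_i=\gcd(s_2-s_1,\dots,s_i-s_1)$ for $i\ge2$.

For $t\in[-n..2n]$, comparing both values below with $c(t-s_1)$ gives
$$|\psi(t+s_i-s_1)-\psi(t)|=O(\omega_{s_i}^{-1/2}).$$
Any two positions in $[0..n-1]$ that are congruent modulo $m_i$ are joined by steps $\pm(s_j-s_1)$ with $j\le i$. Order the steps so that each goes in the direction of the target. The walk then stays in $[-n..2n]$, and after removing loops it has at most $3n$ steps.

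So on $[0..n-1]$, the function $\psi_i(t)=\psi(t\bmod m_i)$ is within $O(\omega_{s_i}^{-1/2})$ of $\psi$. On this interval, which contains the support of $\delta$,
$$\psi=\sum_{i<\ell}(\psi_i-\psi_{i+1})+\psi_\ell .$$
The $i$th term is constant on residue classes modulo $m_i$. Its supremum norm is $O((1+d_{m_i})^{-1/2})$. For $i<\ell$, this follows from $d_{m_i}\le n\omega_{s_{i+1}}$. For the last term, it follows from $d_{m_\ell}=0$ and $\|\psi\|_\infty\le1$. Therefore
$$|\langle\delta,\psi\rangle|\le\sum_{i\le\ell}O\Big(\frac{\Delta_{m_i}}{\sqrt{1+d_{m_i}}}\Big)=O(\sqrt\Gamma).\qquad∎$$
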